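\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\rm set}}
\newcommand{\Bin}{{\rm Bin}}

\begin{document}
\title{The Limits of Set Decoding for GF($q$) LDPC Codes over the $q$-ary Partial Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when LDPC codes over GF($q$) can reach the capacity of the $q$-ary partial erasure channel (QPEC) with the set-passing decoder of Cohen and Cassuto. With probability $\varepsilon$, this channel replaces a symbol by a random set of $M$ symbols containing it. We study the supremum of the design rates at which density evolution succeeds, over all Tanner graphs without punctured nodes. Arbitrary degrees and spatial coupling are allowed. We prove that this supremum equals the capacity if and only if $M=q$, or $M=2$ and $q$ is even. For $M=2$ it is exactly $1-\varepsilon/\tau_q$, where $\tau_q$ is the expected number of random nonzero field elements drawn until $1$ is a subset sum. For fixed $M$ and large $q$ (odd if $M=2$), the gap to capacity has order $\varepsilon/\log^2q$. For prime $q>M$, a gap persists with punctured nodes and, separately, on randomly labeled graphs with cycles. For $q=3$ and $M=2$, the limit $1-2\varepsilon/3$ applies to every linear code and every Tanner graph representing it.
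\end{abstract}

\section{Introduction}
A read operation in a multi-level memory may end with several candidates for the stored level. Cohen and Cassuto \cite{CC14} modeled this by the \emph{$q$-ary partial erasure channel} (QPEC), and proposed a decoder for GF($q$) low-density parity-check (LDPC) codes whose messages are sets of candidates. Check nodes compute sumsets and variable nodes compute intersections. They bounded and approximated the decoding threshold, and later gave exact density-evolution equations \cite{CC16} and a linear program for choosing degree distributions \cite{CC15}.

For full erasures, this decoder reaches capacity with suitable degree distributions \cite{LMSS}. The same is true of certain channels whose outputs are cosets of additive subgroups \cite{CRC}. On binary symmetric-output channels, belief propagation reaches capacity with spatial coupling \cite{KRU} and, by a recent result of Mergen (see \cite{KU}), without it. To our knowledge, the best rate of set decoding on the QPEC has not been determined for any $M<q$. Bounds based on check degrees \cite{Gallager,SU} cannot settle the question, since the gaps they give vanish as the degrees grow.

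We call this best rate the \emph{set-decoding capacity} $\Cs$. It is defined in Section~\ref{s:model} through design rate and density evolution, over all unpunctured Tanner graphs. Section~\ref{s:ach} gives explicit degree distributions, and Section~\ref{s:two} proves that they approach $\Cs$ when $M=2$, which yields an exact formula. Our main result, in Section~\ref{s:main}, is that $\Cs$ equals the channel capacity precisely when $M=q$, or $M=2$ and $q$ is even. These are the cases in which every channel output is a coset. In Section~\ref{s:large} we find the order of the gap for fixed $M$ and large $q$. Section~\ref{s:ext} treats punctured nodes and graphs with cycles over prime fields.

Our converses build on the area theorem \cite{AKT} and the matching condition \cite{MMU}, which recover Shannon's bound from density evolution. What we add is a loss, independent of the degrees, that occurs because a sumset does not record how many times each sum is obtained.

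\section{The QPEC and Its Set Decoder}
\label{s:model}
\subsection{Channel model and messages}
Throughout, $\F={\rm GF}(q)$, $2\le M\le q$ and $0<\varepsilon\le1$. On input $X$, the output $Y$ is $\{X\}$ with probability $1-\varepsilon$. Otherwise the symbol is \emph{erased}, and $Y$ is uniform among the $M$-subsets of $\F$ containing $X$. The capacity is \cite{CC14}
\[C=1-\varepsilon\log_qM .\]

A Tanner graph $G$ is a simple bipartite graph with $n$ variable nodes, $m$ check nodes and edge labels $h_{cv}\in\F^*$. Its \emph{design rate} is $1-m/n$. Unless stated otherwise, every variable is transmitted. The set decoder starts from $B_{c\to v}=\F$ and repeats the variable-to-check (VTC) and check-to-variable (CTV) updates
\begin{align*}
A_{v\to c}&=Y_v\cap\bigcap_{c'\ne c}B_{c'\to v},\\
B_{c\to v}&=-h_{cv}^{-1}\sum_{v'\ne v}h_{cv'}A_{v'\to c},
\end{align*}
where the indices run over neighbors and the sum is a sumset. Messages only shrink, and their limits do not depend on the order of the updates.

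A set is \emph{proper} if it is not $\F$, and \emph{unresolved} if it has at least two elements. A variable is unresolved if the intersection of $Y_v$ with all its incoming messages is unresolved. Subtracting the transmitted symbol from a message gives the \emph{centered} message. Centered messages contain $0$, and they are the messages obtained for the all-zero codeword with outputs $Y_v-X_v$.

\subsection{Set-decoding capacity}
Density evolution on $G$ means running the decoder on the computation tree (universal cover) of $G$, with independent channel outputs at all copies of the variables \cite{mct}. We track the sets themselves, so no approximation by set sizes is involved. Let $P(G)$ be the limiting probability that a variable is unresolved, averaged over the $n$ variables.

We define $\Cs$ as the supremum of the numbers $R$ for which there are graphs $G_1,G_2,\dots$ of design rate at least $R$ with $P(G_i)\to0$. This covers irregular, protograph, multi-edge-type and spatially coupled ensembles without puncturing. Indeed, if density evolution for such an ensemble converges to zero, then its large typical members have $P(G)\to0$.

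A \emph{dilation} is multiplication by an element of $\F^*$. The law of a centered channel output is dilation invariant, and this has two consequences on a tree. First, after rescaling the nodes we may take all labels to be $1$. Second, the sequence of centered messages on a directed edge has a dilation-invariant law. The sequences entering a node along different edges are also independent.

\section{Achievable Rates}
\label{s:ach}
Let $h_1,h_2,\dots$ be independent and uniform on $\F^*$, and put
\[g(w)=\min\Pr\Big(S_0\cap\sum_{i=1}^wh_iS_i=\{0\}\Big),\]
where the minimum is over sets $S_0,\dots,S_w$ that contain $0$ and have size at most $M$. Let $\tau=\sum_{w\ge0}g(w)$. We have $g(0)=1$ and $g(w)\le(1-1/q)^w$, so $1\le\tau<\infty$.

The ensembles below spread the degrees on both sides of the graph over many scales, as is done for belief propagation in \cite{KU}. A vanishing fraction of their checks have degree one.

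\begin{prop}\label{p:ach}
\emph{(Uniform degree distributions)} $\Cs\ge1-\varepsilon/\tau$. This rate is approached by irregular ensembles whose two edge-degree distributions are uniform on intervals.
\end{prop}
\begin{proof}
Take check-side fractions $\rho_d=1/N$ for $1\le d\le N$, and variable-side fractions $\lambda_i=1/J$ for $i_0\le i<i_0+J$. Suppose a VTC message is unresolved with probability $x>0$. A centered CTV message then meets a given centered channel output only in $0$ with probability at least
\begin{align*}
z&=\frac1N\sum_{d=1}^N\E\,g(\Bin(d-1,x))\\
&=\frac1{Nx}\sum_{w\ge0}g(w)\Pr(\Bin(N,x)>w).
\end{align*}
The second line follows by summing over the time of the $(w+1)$st success in $N$ trials. The next value of $x$ satisfies
\[x'\le\varepsilon\sum_i\lambda_i(1-z)^{i-1}\le\frac{\varepsilon(1-z)^{i_0-1}}{Jz}.\]

Fix $\gamma\in(0,1)$ and let $J=\lceil\varepsilon N/((1-\gamma)^2\tau)\rceil$. By Chebyshev's inequality there is a $K$, independent of $N$, such that $z\ge(1-\gamma)\tau/(Nx)$ whenever $Nx\ge K$. In this range $x'\le(1-\gamma)x$.

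If $Nx<K$, the term $w=0$ gives $z\ge(1-e^{-Nx})/(Nx)\ge1/(1+Nx)$. Hence
\[x'\le\tau\,(K/(K+1))^{i_0-2}x\le(1-\gamma)x\]
for a large $i_0$ independent of $N$. Thus $x\to0$. Finally, as $N\to\infty$,
\[\frac mn=\frac JN\cdot\frac{\sum_{d\le N}1/d}{\sum_{i_0\le i<i_0+J}1/i}\to\frac{\varepsilon}{(1-\gamma)^2\tau}.\]
Letting $\gamma\to0$ completes the proof.
\end{proof}

\section{Exact Formula for $M=2$}
\label{s:two}
For $M=2$, $g(w)$ is the probability that no subset of $h_1,\dots,h_w$ sums to $1$. Thus $\tau$, which we now denote by $\tau_q$, is the expected number of draws until $1$ becomes a subset sum. For example, $\tau_3=1+\frac12$ and $\tau_5=1+\frac34+\frac38+\frac1{16}=\frac{35}{16}$.

\begin{thm}\label{t:two}
\emph{(Set-decoding capacity for $M=2$)} If $M=2$, then
\[\Cs=1-\varepsilon/\tau_q .\]
Moreover, on any Tanner graph with independent uniform labels, and after any number of iterations, the expected number of unresolved variables is at least $\varepsilon n-\tau_qm$.
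\end{thm}
\begin{proof}
We begin with the second claim. Assume the all-zero codeword and fix the outputs, writing $Y_v=\{0,a_v\}$ for erased $v$. The weights $z_{cv}=h_{cv}a_v$ are independent and uniform on $\F^*$.

Each check $c$ keeps a list $U_c$, initially its erased neighbors. Initially and after every deletion, it \emph{discards} all members that lie in no subset of $U_c$ of total weight zero. While some list contains a variable discarded by another check, we \emph{delete} the first such entry in a fixed order.

Let $W$ be the set of erased variables that are never discarded. At the end, $U_c$ consists of the neighbors of $c$ in $W$, and each of them lies in a zero-sum subset of $U_c$. By induction on the updates, all messages to and from $v\in W$ contain $a_v$. It therefore suffices to show that a check discards at most $\tau_q$ variables on average.

Fix $c$ and the weights at all other checks. Each deletion from $U_c$ is then determined by the preceding history of $U_c$. Continue deleting until $U_c$ is empty, which can only add discards. Given the history, the weights of the remaining members are exchangeable. Hence, up to renaming, their law after a deletion does not depend on which member is deleted. By induction on the list size, the expected number of discards is the same for every deletion rule. Under the rule that always deletes the last member, the $(w+1)$st member of the initial list is discarded exactly when it lies in no zero-sum subset of the first $w+1$. This has probability $g(w)$, and the second claim follows.

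Every $G$ has finite covers of arbitrarily large girth. These have the same design rate, and any given number of iterations agrees with density evolution once the girth is large enough. So $P(G)\ge\varepsilon-\tau_qm/n$, and Proposition~\ref{p:ach} gives the formula.
\end{proof}

\begin{lem}\label{l:tau}
$\tau_q=\log_2q$ for even $q$, and $\tau_q<\log_2q$ for odd $q$.
\end{lem}
\begin{proof}
For even $q$ the subset sums form a GF($2$)-subspace, and $g(w)$ is the probability that $h_{w+1}$ increases its dimension. Summing over $w$ gives $\log_2q$.

For odd $q$, let $b_i$ be independent uniform bits and $Z_w=\sum_{i\le w}b_ih_i$. The bit $b_{w+1}$ is determined by $(Z_{w+1},h)$ unless a zero-sum subset of $((1-2b_i)h_i)_{i\le w+1}$ includes the last term. So it is determined with probability $g(w)$, and, in bits,
\[H(Z_{w+1}|h)-H(Z_w|h)=1-H(b_{w+1}|Z_{w+1},h)\ge g(w).\]
The inequality is strict for $w=2$, because $h_1=h_2=h_3=Z_3=1$ gives $b_3$ the posterior $(\frac23,\frac13)$. Now sum over $w$ and use $H(Z_w|h)\le\log_2q$.
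\end{proof}

For instance, $q=5$, $M=2$ and $\varepsilon=1$ give $\Cs=19/35\approx0.543$, whereas $C\approx0.569$.

\section{Decoding Analysis for General $M$}
\label{s:main}
For $M>2$ a variable can lose its wrong values to several checks, and the values that remain need not be equally likely. We therefore measure the progress of the decoder by mutual information.

\subsection{Information balance}
\label{s:balance}
On the computation tree, let the symbols $X_v$ be independent and uniform, and give each check its syndrome $s=\sum_vX_v$. The CTV update becomes $s-\sum_{v'\ne v}A_{v'\to c}$. The centered messages are unchanged, and they are independent of the symbols.

We run $\ell$ sweeps. A sweep activates the checks of $G$ one after another, with all copies of a check acting together. Let $P_\ell$ be the average probability that a variable is unresolved at the end, so that $P_\ell\to P(G)$. For an edge $e=(v,c)$ and $1\le t\le\ell$ we use the following notation.
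\begin{itemize}
\item $A_e^{t-1}$ and $B_e^t$ are the messages read and sent by $c$ at its $t$th activation, and $R_e^t=(B_e^1,\dots,B_e^t)$.
\item The \emph{observation} $O_e^{t-1}$ consists of $Y_v$ and all messages that $v$ received from checks other than $c$ before that activation. It determines $A_e^{t-1}$.
\end{itemize}
We also put $B_e^0=\F$, $A_e^\ell=\{X_v\}$ and $O_e^\ell=(O_e^{\ell-1},X_v)$, and let $R_e^0$ be empty. Note that $O_e^\ell$ and $R_e^\ell$ are independent given $X_v$. The observations on different edges of a check are independent, and each has a dilation-invariant law.

Fix a check $c$, and expose its data in \emph{stages}. Stage $0$ exposes $s$ and all $O_e^0$. Rounds $t=1,\dots,\ell$ follow, and round $t$ exposes the $O_e^t$ one edge per stage, in a fixed order. At each stage an edge has a current observation $O_e^t$, a current set $A_e^t$, and a posterior $\mu_e$. The latter is the law of its symbol given its current observation alone, and it is supported on the current set.

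Let $\E_0$ refer to the law in which $s$ is replaced by an independent uniform symbol. Relative to this law, the true law of the data at stage $k$ has density
\[\Lambda_k=q\,(\ast_e\,\mu_e)(s),\]
where $\ast$ denotes convolution. Under both laws we regard $R_e^t$ as the same function of $s$ and the observations of rounds before $t$. Let $\Psi_k$ be the product of the ratios
\[r_e^t=\frac{\Pr(O_e^t\,|\,O_e^{t-1},R_e^t)}{\Pr(O_e^t\,|\,O_e^{t-1})}\]
over the pairs $(e,t)$ with $t\ge1$ exposed by stage $k$. The probabilities here are the true ones, and $r_e^t=1$ if the conditioning event has probability zero. Whether a message equals $\F$ depends only on its centered version. Independence of the centered messages therefore gives
\begin{equation}\label{e:one}
r_e^t=1\quad\text{if }
\begin{cases}
t<\ell\text{ and all messages in }O_e^t\text{ are }\F,\text{ or}\\
\text{all messages in }R_e^t\text{ are }\F.
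\end{cases}
\end{equation}

\begin{lem}\label{l:bal}
Let $H_v$ be the entropy of $X_v$ given $Y_v$ and all messages received by $v$. Then, in nats,
\begin{equation}\label{e:bal}
\sum_v\big(H(X_v|Y_v)-H_v\big)=m\ln q-\sum_cD_c,
\end{equation}
where, for every stopping time $\sigma$ of the stages of $c$,
\begin{equation}\label{e:hel}
D_c\ge\E_0\big(\sqrt{\Lambda_\sigma}-\sqrt{\Psi_\sigma}\big)^2 .
\end{equation}
\end{lem}
\begin{proof}
By the chain rule, the left side of \eqref{e:bal} is $\sum_eI_e$, where
\[I_e=\sum_{t=1}^\ell I(X_v;R_e^t\,|\,O_e^{t-1},R_e^{t-1}).\]
Drop the subscripts and put $J=\sum_tI(O^{t-1};R^t|R^{t-1})$. Conditional independence gives
\[I(O^\ell;R^\ell)=\sum_tI(X,O^{t-1};R^t|R^{t-1})=J+I_e.\]
Extending $R$ and $O$ alternately, as in the conservation law for directed information \cite{Massey}, gives
\[I(O^\ell;R^\ell)=J+\sum_tI(O^t;R^t|O^{t-1}).\]
Hence $I_e=\sum_t\E\ln r_e^t$.

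Under $\E_0$, the sequence $\Psi_k$ is a martingale starting at $1$, so it is the density of a probability law. Let $D_c$ be the relative entropy of the true law with respect to that law. At the last stage $\Lambda=q$ almost surely under the true law, so $D_c=\ln q-\sum_{e\ni c}I_e$. This proves \eqref{e:bal}. Inequality \eqref{e:hel} follows from data processing, since relative entropy dominates squared Hellinger distance.
\end{proof}

The left side of \eqref{e:bal} is at least $(\varepsilon-P_\ell)n\ln M$, so $\Cs\le C$. To obtain a gap we must show that $\sum_cD_c$ is proportional to $n$.

\subsection{The loss at a check node}
Fix a nontrivial additive character $\chi$ of $\F$ and write $\hat\mu(\xi)=\sum_x\mu(x)\chi(\xi x)$. If a distribution $\mu$ vanishes at some point, Fourier inversion at that point gives
\begin{equation}\label{e:four}
\max_{\xi\ne0}|\hat\mu(\xi)|\ge1/q .
\end{equation}
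For two densities $\Lambda,\Lambda'$ relative to a uniform $s\in\F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
\E_s\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\ge\tfrac14\big|\E_s(\Lambda-\Lambda')\chi(\xi s)\big|^2 .
\end{equation}

\begin{lem}\label{l:switch}
Let $u\ne0$, and let $U$ be the additive subgroup that it generates.
\begin{enumerate}
\item If $q$ summands of a sumset each contain two elements differing by $u$, then the sumset is invariant under $U$.
\item If $3\le M<q$, there are $M$-sets $T,T'$ with $T+U=T'+U$ whose uniform distributions satisfy $|\hat\mu_T(1)-\hat\mu_{T'}(1)|\ge q^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Translate the $q$ summands so that each contains $0$ and $u$. Their partial sums $\{0\}=\Sigma_0\subseteq\dots\subseteq\Sigma_q$ cannot all be distinct. If $\Sigma_i=\Sigma_{i-1}$, then $\Sigma_{i-1}+u=\Sigma_{i-1}$, and adding further sets preserves this invariance.

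For the second part, suppose first that $\chi(u)\ne1$. Choose $T$ containing $0$ but not $u$, and obtain $T'$ by replacing $0$ with $u$. If $\chi(u)=1$, take $b$ with $\chi(b)\ne1$. Choose $T$ containing $0,u,b$ but not $b+u$, and replace $u$ with $b+u$. In both cases the coefficients differ by $|\omega-1|/M\ge q^{-2}$, where $\omega\ne1$ is a $q$th root of unity.
\end{proof}

Call an edge \emph{fresh} if its current observation $O_e^t$ has $t<\ell$ and consists of an $M$-set and of messages that all equal $\F$. Its posterior is then uniform on that $M$-set. Fix an integer $L\ge q^2$, depending only on $q$, such that
\begin{equation}\label{e:L}
\sum_{w\ge L}(w+1)\,q\,(1-1/q)^w\le\tfrac14 .
\end{equation}
Let $\sigma$ be the first stage at which at most $L$ current sets of $c$ are unresolved. Let $\pi_c$ be the probability that some edge is fresh at stage $\sigma$.

\begin{lem}\label{l:loss}
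If $3\le M<q$, then $D_c\ge\kappa\pi_c$, where $\kappa=2^{-q-3}q^{-3L-4}$.
\end{lem}
\begin{proof}
Consider the observations at stage $\sigma$, and suppose that $e=(v,c)$ is the first fresh edge. We may dilate the observation on any other unresolved edge, and we may replace $Y_v$ by any other $M$-set. These operations preserve $\sigma$, the choice of $e$, and the probability of the observations.

All current sets are proper, and at most $L$ are unresolved. By \eqref{e:four} and averaging over dilations, with probability at least $q^{-L}\pi_c$ the edge $e$ exists and
\begin{equation}\label{e:bias}
\prod_{e'\ne e}|\hat\mu_{e'}(1)|\ge q^{-L}.
\end{equation}
Fix such observations, except for $Y_v$, which remains uniform among the $M$-sets.

We claim that for some $u$, the sets $T,T'$ of Lemma~\ref{l:switch} give the same $\Psi_\sigma$, for every $s$, when substituted for $Y_v$. If $\sigma=0$ this is clear, as $\Psi_0=1$. Otherwise exactly $L$ current sets are unresolved. Since $L-1\ge(q+1)(q-1)$, there are $q+1$ edges other than $e$ whose current sets each contain two elements differing by the same $u\ne0$. Their earlier sets have this property too, since sets only shrink.

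Every CTV message exposed so far on an edge $e'\ne e$ involves at least $q$ of these $q+1$ edges. By Lemma~\ref{l:switch}, it depends on $Y_v$ only through $Y_v+U$. So the ratios $r_{e'}^t$ agree for $T$ and $T'$. The ratios on $e$ equal $1$ by \eqref{e:one}. This proves the claim.

Let $\Lambda,\Lambda'$ be the values of $\Lambda_\sigma$ for $T,T'$, and $\Psi$ the common value of $\Psi_\sigma$. By \eqref{e:cs} and \eqref{e:bias},
\begin{multline*}
\E_s\big(\sqrt\Lambda-\sqrt\Psi\big)^2+\E_s\big(\sqrt{\Lambda'}-\sqrt\Psi\big)^2\\
\ge\tfrac12\E_s\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\ge\tfrac18q^{-2L-4}.
\end{multline*}
Each of $T,T'$ has probability at least $2^{-q}$, so \eqref{e:hel} gives the result.
\end{proof}

\subsection{When capacity is achieved}
It remains to show that many checks have a fresh edge at their stage $\sigma$.

\begin{thm}\label{t:main}
\emph{(Characterization)} $\Cs=C$ if and only if $M=q$, or $M=2$ and $q$ is even. In every other case
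\[\Cs\le C-\delta_q\,\varepsilon ,\]
where $\delta_q>0$ depends only on $q$.
\end{thm}
\begin{proof}
The case $M=q$ follows from Proposition~\ref{p:ach} and $\Cs\le C$. The case $M=2$ follows from Theorem~\ref{t:two} and Lemma~\ref{l:tau}. Let $3\le M<q$. We may assume $P_\ell\le\varepsilon/4$. We may also assume $m\le\varepsilon n$, since otherwise the rate is below $C-\varepsilon\log_q\frac q{q-1}$.

Call $e=(v,c)$ \emph{leading} if $v$ is erased and the first proper message that $v$ receives arrives on $e$. Each erased variable that becomes resolved has a leading edge. The expected number of leading edges is thus at least $3\varepsilon n/4$.

Let $e$ be leading, with first proper message $B_e^t$. This message is computed from the current sets at the stage $k$ that ends round $t-1$ (stage $0$ if $t=1$), and $e$ is fresh up to stage $k$. If $\sigma\le k$, then $e$ is fresh at stage $\sigma$. The expected number of such edges at $c$ is at most $L\pi_c$.

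If $\sigma>k$, then $e$ is one of $w+1$ unresolved edges at stage $k$ for some $w\ge L$, and the other $w$ current sets have a proper sum. The same holds at the last stage with $w+1$ unresolved edges. Condition on each centered input sequence up to dilation, which determines this last stage. Each of the $w$ centered sets contains a given nonzero element with probability at least $1/q$, independently. Their sum is therefore proper with probability at most $q(1-1/q)^w$. By \eqref{e:L}, the expected number of leading edges of this second kind at $c$ is at most $1/4$.

It follows that $3\varepsilon n/4\le L\sum_c\pi_c+m/4$, so $\sum_c\pi_c\ge\varepsilon n/(2L)$. Lemmas~\ref{l:bal} and~\ref{l:loss} now give
\[\frac mn\ln q\ge(\varepsilon-P_\ell)\ln M+\frac{\kappa\varepsilon}{2L}.\]
Let $\ell\to\infty$ and then $P(G)\to0$.
\end{proof}

\section{The Gap over Large Fields}
\label{s:large}
The constant obtained above is very small. In this section we fix $M$ and find the true order of the gap as $q$ grows.

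\subsection{Estimates for random sumsets}
Let $A_1,\dots,A_w$ be nonempty subsets of $\F$, and write
\[B=\sum_ih_iA_i,\qquad \Pi=\prod_i|A_i|,\qquad y=\Pi/q .\]
The next two lemmas adapt the moment methods used for random subset sums in \cite{ER,EH,MT} to general summands. The second one confirms, for boundedly many bins, the prediction of the balls-and-bins model of \cite{CC14}.

\begin{lem}\label{l:second}
$\E|B|\ge\Pi(1-y)$. If every $A_i$ contains $0$ and $a\ne0$, then $\Pr(a\in B)\le y$ and $\Pr(a\notin B)\le1/y$.
\end{lem}
\begin{proof}
The uniform distribution $\mu_i$ on $A_i$ satisfies, for $\xi\ne0$,
\[\E|\hat\mu_i(h_i\xi)|^2=\frac{q/|A_i|-1}{q-1}\le\frac1{|A_i|}.\]
By Parseval's identity, the convolution of the dilated $\mu_i$ has expected collision probability at most $(\Pi+q-1)/(q\Pi)$. Its support is $B$, so the Cauchy--Schwarz and Jensen inequalities give $\E|B|\ge q\Pi/(\Pi+q-1)$. The claims follow from this, from $|B|\le\min(\Pi,q)$, and from $\Pr(a\in B)=(\E|B|-1)/(q-1)$.
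\end{proof}

Call a set $A\ni0$ \emph{generic} if $|A|=M$, $A$ is not an additive subgroup, and $bA\ne A$ for all $b\ne1$. A centered erased output is generic with probability $1-O(1/q)$, provided $M\ge3$ or $q$ is odd. Indeed, for $M=2$ and odd $q$ it is always generic. For $M\ge3$, take two of its nonzero elements $a,a'$ at random. A nongeneric set contains $a+a'$, or contains $ba$ for some $b\ne1$ with $b^{M-1}=1$.

\begin{lem}\label{l:poi}
For fixed $M$ and $\gamma>0$ there is a $k$ such that the following holds for all $q\ge k^2$. If every $A_i$ contains $0$ and at least $k$ of them are generic, then for every $Z\subseteq\F^*$ with $1\le|Z|\le M$,
\[\big|\Pr(B\cap Z=\emptyset)-e^{-|Z|y}\big|\le\gamma .\]
\end{lem}
\begin{proof}
By Lemma~\ref{l:second} we may assume $y\le1/\gamma$. Below, $o(1)$ tends to zero uniformly as $k\to\infty$. Let $A_1,\dots,A_k$ be generic, and put
\[W=Z-\sum_{i>k}h_iA_i,\qquad\nu=M^k|W|/q\le|Z|y.\]
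Dilating $Z$ at random does not change the law of $|W|$. Lemma~\ref{l:second} therefore gives $\E\nu=|Z|y-o(1)$, and it also gives $\Pr(0\in W)=o(1)$.

Condition on $W\not\ni0$. At a cost of $k/q$ in total variation, take $h=(h_1,\dots,h_k)$ uniform on $\F^k$. Let $N$ count the nonzero $x\in A_1\times\dots\times A_k$ with $h\cdot x\in W$, so that $B\cap Z=\emptyset$ exactly when $N=0$. The $r$th factorial moment of $N$ is a sum over $r$-tuples of distinct nonzero vectors. A tuple of rank $d$ contributes at most $(\nu/M^k)^d$, with equality if $d=r$.

To count tuples of rank $d<r$, choose the positions of a basis in the tuple, then $d$ coordinates on which this basis is invertible, and then all entries in those coordinates. There are at most $2^rk^dM^{rd}$ choices, and they determine the coefficients expressing the other vectors in the basis. The coefficient vector $(b_1,\dots,b_d)$ of any other vector is neither zero nor a unit vector.

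For generic $A$ this implies $\sum_ib_iA\not\subseteq A$. Otherwise every $b_iA\subseteq A$, so every $b_i\in\{0,1\}$, and then $A+A\subseteq A$. Thus each coordinate allows at most $M^d-1$ choices for the basis entries. The number of tuples of rank $d$ is at most $2^rk^dM^{rd}(M^d-1)^k=o(M^{kd})$.

Each fixed factorial moment is therefore $\nu^r+o(1)$. Since $\nu$ is bounded, the Bonferroni inequalities give $\Pr(N=0)=e^{-\nu}+o(1)$. Averaging over $W$ completes the proof.
\end{proof}

We next quantify what is lost in this model by ignoring multiplicities. Let $A\ni0$ have size $j\ge2$, and let $A'$ omit one nonzero element of $A$. Define
\[d_j(y)=\E\ln\big(|A\cap S|/|A'\cap S|\big),\]
where $S$ contains $0$, and contains every other element independently with probability $1-e^{-y}$. Let $f(x)=\E\ln(1+{\rm Poisson}(x))$. Jensen's inequality, applied to $1/(1+{\rm Poisson}(x))$, gives $f(x)\ge\ln(x/(1-e^{-x}))$. Hence
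\begin{equation}\label{e:f}
\ln x+e^{-x}\le f(x)\le x .
\end{equation}

\begin{lem}\label{l:delta}
The function $d_j$ is increasing. Moreover,
\[\Delta_j(y)=d_j(y)-f(jy)+f((j-1)y)\]
is continuous and positive for $y>0$.
\end{lem}
\begin{proof}
Averaging over the omitted element gives $d_j(y)=\E[N\ln(1+1/N)]/(j-1)$ with $N\sim\Bin(j-1,1-e^{-y})$. The expression in brackets, taken as $0$ at $N=0$, increases with $N$. So $d_j$ is increasing, and continuity is clear.

Let $X$ be uniform on $j$ bins, and let $b$ be uniform on the other bins. Put an independent Poisson($y$) number of balls in each bin, and one extra ball in bin $X$. Let $N_a$ be the counts and $T$ the set of occupied bins. Given the counts, $X=a$ with probability proportional to $N_a$. Given only $T$, it is uniform on $T$. The two corresponding posterior probabilities of $b$ are
\[\frac{1-N_b/\sum_aN_a}{j-1}\quad\text{and}\quad\frac{|T\setminus\{b\}|}{(j-1)|T|}.\]
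The expected logarithm of their ratio is $\Delta_j(y)$. It is a conditional mutual information, and it is positive because the nonzero counts are sometimes unequal.
\end{proof}

\subsection{Order of the gap}
\begin{thm}\label{t:large}
\emph{(Large fields)} Fix $M\ge2$. There are constants $a,b>0$ depending only on $M$ such that, for all sufficiently large $q$ (odd if $M=2$) and all $\varepsilon$,
\[\frac{a\,\varepsilon}{\ln^2q}\le C-\Cs\le\frac{b\,\varepsilon}{\ln^2q}.\]
In addition, $\tau_q=\sum_{w\ge0}e^{-2^w/q}+o(1)$ as $q\to\infty$ through odd prime powers.
\end{thm}
\begin{proof}
Lemma~\ref{l:second} gives $g(w)\ge1-(M-1)M^w/q$. Summing over $w<\lfloor\log_Mq\rfloor$ yields $\tau\ge\log_Mq-2$, and Proposition~\ref{p:ach} gives the upper bound on the gap. For the formula for $\tau_q$, apply Lemma~\ref{l:poi} to the terms with $2^w/q\in[1/K,K]$. By Lemma~\ref{l:second}, the other terms contribute a total error $O(1/K)$, and $K$ is arbitrary.

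For the lower bound we use the schedule of Section~\ref{s:balance}, with all messages centered. For a nonnegative set function $\varphi$ with $\varphi(\{0\})=0$, define the progress due to $c$ as
\[V_c(\varphi)=\sum_{e\ni c}\sum_{t=1}^\ell\big[\varphi(A_e^{t-1}\cap B_e^{t-1})-\varphi(A_e^{t-1}\cap B_e^t)\big].\]
These terms telescope at each variable, so
\begin{equation}\label{e:V}
\sum_c\E V_c(\varphi)\ge n\,\E\varphi(Y-X)-nP_\ell\max_{|A|\le M}\varphi(A).
\end{equation}

Fix $c$, and condition on its input sequences up to dilation. The inputs are then fixed sequences multiplied by independent uniform elements of $\F^*$. Split the stages into \emph{steps} $A\to A'$, each removing one element from one current set. Summation by parts, with $B_e^0=\F$ and $A_e^\ell=\{0\}$, shows that $V_c(\varphi)$ is the sum over all steps of
\begin{equation}\label{e:step}
\varphi(A)-\varphi(A')-\varphi(A\cap B)+\varphi(A'\cap B),
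\end{equation}
where $B=B_e^t$ for a step on edge $e$ in round $t$.

Let $x$ be the product of all current sizes divided by $q$, taken just before a step, and let $j=|A|$. The step multiplies $x$ by $(j-1)/j\in[\frac12,1-\frac1M]$, and the final value of $x$ is $1/q$. The summands of $B$ contain the current sets of the other edges, so $B$ has parameter $y\ge x/j$.

Let $2\beta>0$ be the minimum of $e^{-2}$ and of all $\Delta_j(y)$ with $2\le j\le M$ and $1/M\le y\le1$. Put $K=(M^3+2)/\beta$ and assume $q\ge K$. Call a step \emph{early} if $x>K$, and \emph{critical} if $1/K<x\le K$. There are at most $K_1=2M\ln K+1$ critical steps. Let $x_1$ and $x_2$ be the first values of $x$ that are at most $K$ and at most $1/K$, respectively.

We apply \eqref{e:step} to $\varphi_1(A)=\ln|A|$ and to the indicator $\varphi_2$ of generic sets. In both cases \eqref{e:step} is at most $\varphi(A)-\varphi(A')\le1$, and it vanishes if $A\subseteq B$. By Lemma~\ref{l:second}, $\Pr(A\not\subseteq B)\le M^2/x$. The early steps thus contribute at most $M^3/K\le1$ in expectation, and
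\begin{equation}\label{e:crude}
\begin{aligned}
\E V_c(\varphi_1)&\le\ln(qK)+1,\\
\E V_c(\varphi_2)&\le\log_M(qK)+1.
\end{aligned}
\end{equation}

By Lemma~\ref{l:poi} and inclusion--exclusion, there is a $k=k(M)$ such that, for large $q$, having $k$ generic summands in $B$ implies
\[\E\ln\big(|A\cap B|/|A'\cap B|\big)\ge d_j(y)-1/(KK_1).\]
We distinguish two cases.

\emph{Case 1: fewer than $k$ current sets are generic when $x=x_2$.} Then $\E V_c(\varphi_2)\le1+K_1+k$.

\emph{Case 2: at least $k$ of them are generic.} These sets have not changed so far, so they are summands of $B$ in every critical step. Lemma~\ref{l:delta} and \eqref{e:f} give
\begin{align*}
\E V_c(\varphi_1)&\le\ln(qx_1)-f(x_1)+f(x_2)-\Delta+\tfrac{M^3+1}K\\
&\le\ln q-e^{-x_1}-\Delta+\beta,
\end{align*}
where $\Delta$ is the sum of $\Delta_j(x/j)$ over the critical steps. If $x_1\le2$, then $e^{-x_1}\ge2\beta$. Otherwise some critical step has $1<x\le2$, and $\Delta\ge2\beta$. Hence $\E V_c(\varphi_1)\le\ln q-\beta$.

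To combine the cases, take $\eta=(\ln K+2)/\ln q$ and
\[\varphi=(1-\eta)\varphi_1+\eta(\ln M)\varphi_2 .\]
With \eqref{e:crude}, we get $\E V_c(\varphi)\le\ln q-1+o(1)$ in Case 1 and $\E V_c(\varphi)\le\ln q-\beta+o(1)$ in Case 2. The error terms depend only on $q$ and $M$. Also $\E\varphi(Y-X)=\varepsilon\ln M\,(1-O(\eta/q))$. For large $q$, \eqref{e:V} therefore yields
\[1-\Cs\ge\frac{\varepsilon\ln M\,(1-O(\eta/q))}{\ln q-\beta/2},\]
which is the lower bound.
\end{proof}

The sum in Theorem~\ref{t:large} has a classical Mellin expansion \cite{FGD}. It equals $\log_2q+\frac12-\gamma_{\rm E}/\ln2+\Phi(\log_2q)+o(1)$, where $\gamma_{\rm E}$ is Euler's constant and $\Phi$ is periodic with $|\Phi|<2\cdot10^{-6}$. Thus, for $M=2$ and large odd $q$, the best ensembles resolve about $0.3327$ fewer symbols per check than capacity allows.

\section{Punctured Nodes and Cycles}
\label{s:ext}
We now relax the assumptions in the definition of $\Cs$ when $q$ is prime. We use the Cauchy--Davenport theorem, $|A+B|\ge\min(q,|A|+|B|-1)$. We also use the uncertainty principle for prime $q$: a nonzero function supported on $j$ points has at most $j-1$ vanishing Fourier coefficients. Both are proved in \cite{Tao}.

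\subsection{Prime fields}
A \emph{punctured} variable is not transmitted, and it has $Y_v=\F$.

\begin{thm}\label{t:punct}
\emph{(Punctured nodes)} Let $q$ be prime and $M<q$. Let $G$ have $n$ transmitted variables, $n'$ punctured variables, and design rate $R=1-(m-n')/n$. Suppose that density evolution leaves an expected number $nP$ of all $n+n'$ variables unresolved. Then
\[\varepsilon\ln M-P\ln q\le(1-R)(\ln q-\delta),\]
where $\delta>0$ depends only on $q$.
\end{thm}
\begin{proof}
Lemma~\ref{l:bal} holds unchanged. Let $E_c$ be the event that no punctured variable receives its first proper message from $c$. Then $\sum_c\Pr(E_c)\ge m-n'$. By \eqref{e:bal}, it suffices to prove $D_c\ge\delta\Pr(E_c)$.

Let $\sigma$ be the first stage at which all current sets of $c$ are proper and at most $q$ are unresolved. Let $E'$ be the event that all CTV messages entering $\Psi_\sigma$ equal $\F$. On $E'$ we have $\Psi_\sigma=1$ by \eqref{e:one}. If $\sigma>0$, let $e$ be the edge exposed at stage $\sigma$.

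Suppose that $\sigma=0$, or that the previous set on $e$ was proper, or that the other current sets satisfy $\sum(|A|-1)\ge q-1$. By the Cauchy--Davenport theorem, $E'$ then holds for all dilations of the observations. By \eqref{e:four}, a fraction at least $q^{-q}$ of these dilations give $\prod_{e'}|\hat\mu_{e'}(1)|\ge q^{-q}$.

In the remaining case the previous set on $e$ was $\F$, so the messages on the other edges equal $\F$. Hence $E_c$ implies $E'$, and dilating the observation on $e$ preserves $E'$. By the uncertainty principle, $\max_{\xi\ne0}\prod_{e'\ne e}|\hat\mu_{e'}(\xi)|>0$. Fewer than $q$ of these posteriors are not point masses, so compactness gives a positive lower bound depending only on $q$. At a maximizing $\xi$, a fraction at least $1/q$ of the dilations on $e$ give $|\hat\mu_e(\xi)|\ge1/q$.

In both cases, \eqref{e:hel} and \eqref{e:cs} with $\Lambda'=1$ give the required bound.
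\end{proof}

\begin{thm}\label{t:cycles}
\emph{(Graphs with cycles)} Let $q$ be prime and $M<q$. Run the decoder to completion on any unpunctured Tanner graph with independent uniform labels. The expected fraction $P$ of unresolved variables satisfies
\[(\varepsilon-P)\ln M\le\frac mn\Big(\ln q-\frac12q^{-2q}\Big).\]
\end{thm}
\begin{proof}
Take $X$ uniform on $\F^n$ and decode from the syndromes. Reveal $Y$ first. Then repeatedly decode using the revealed checks, and reveal the labels and syndrome of the first unrevealed check with fewer than $q$ unresolved neighbors. When there is none, all unrevealed checks send $\F$ by the Cauchy--Davenport theorem. This is the final state of the full decoder, so the revealed checks carry at least $(\varepsilon-P)n\ln M$ nats about $X$ given $Y$.

Consider a check about to be revealed, and condition on the past. Its labels are uniform and independent of $X$. For each of its $w<q$ unresolved neighbors choose $a_v\notin Y_v$, so that $\sum_{h\ne0}\chi(h(X_v-a_v))=-1$. Multiplying these identities and taking expectations gives
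\[\sum_{h\in(\F^*)^w}\Big|\E\,\chi\Big(\sum_vh_vX_v\Big)\Big|\ge1.\]
So the syndrome $s$ has $|\E\chi(s)|\ge q^{-q}$ on average over the labels. By the inequalities of Pinsker and Jensen, its entropy given the labels is at most $\ln q-\frac12q^{-2q}$. At most $m$ checks are revealed, and the claim follows.
\end{proof}

\subsection{The ternary channel}
For $q=3$, the bound of Theorem~\ref{t:two} needs no assumption on the graph or on its labels.

\begin{thm}\label{t:three}
\emph{(All ternary linear codes)} Let $q=3$ and $M=2$. Represent a linear $[n,k]$ code by any Tanner graph, with any labels, redundant checks and punctured variables. The set decoder leaves at least $\varepsilon n-\frac32(n-k)$ code symbols unresolved on average.
\end{thm}
\begin{proof}
Assume the all-zero codeword, and write $Y_v=\{0,a_v\}$ for erased $v$. We maintain a set $W$ of erased positions, partitioned into classes. Initially every erased position forms a class. For a class $\Gamma$, let $a^\Gamma$ equal $a$ on $\Gamma$ and $0$ elsewhere.

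A step takes the first dual codeword whose support meets $W$ in exactly one position, or in exactly two positions from different classes $\Gamma,\Gamma'$. In the first case we remove the class of that position from $W$. In the second case we merge the two classes if the codeword is orthogonal to $a^\Gamma+a^{\Gamma'}$, and otherwise remove both.

Given the history, the vectors $a^\Gamma$ are known up to independent uniform signs. A step therefore reduces the number of classes by at most $\frac32$ on average. The codewords already used are orthogonal to all current $a^\Gamma$, and the next one is not. They are thus linearly independent, and there are at most $n-k$ steps. At the end, $\E|W|\ge\varepsilon n-\frac32(n-k)$.

It remains to show that $W$ is unresolved. Regard each variable $u$, punctured or not, as a linear form $x_u$ on the solutions of the graph that vanish at code positions outside $W$. The merging codewords show that $x_v/a_v$ is the same form throughout a class. Since no step is available, these forms are nonzero, and those of different classes are not proportional.

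Assign to $u$ the set $\{0\}$ if $x_u=0$, the set $\{0,b\}$ if $x_u=bx_v/a_v$ with $b\ne0$ and $v\in W$, and $\F$ otherwise. This set lies in $Y_u$. Consider a check and a neighbor $u$ with $x_u\ne0$. At least one other neighbor has a nonzero form. If there is exactly one, the CTV update maps its set onto the set of $u$. If there are more, the update gives $\F$ by the Cauchy--Davenport theorem. By induction, all messages contain the assigned sets, so no $v\in W$ is resolved.
\end{proof}

\section{Conclusion}
We determined when unpunctured GF($q$) LDPC ensembles can achieve the QPEC capacity under set decoding: this happens exactly when all channel outputs are cosets. We also found their best rate for $M=2$, and the order of the gap for every fixed $M$. Two questions remain open. We do not have the exact value of $\Cs$ for $3\le M<q$, and we do not know whether punctured nodes can close the gap when $q$ is not prime.

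\begin{thebibliography}{99}
\bibitem{CC14} R. Cohen and Y. Cassuto, ``LDPC codes for partial-erasure channels in multi-level memories,'' in \emph{Proc. IEEE ISIT}, 2014. arXiv:1401.4799.
\bibitem{CC16} R. Cohen and Y. Cassuto, ``Iterative decoding of LDPC codes over the $q$-ary partial erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.
\bibitem{CC15} R. Cohen and Y. Cassuto, ``Design of LDPC codes for the $q$-ary partial erasure channel,'' in \emph{Proc. IEEE ITW}, 2015.
\bibitem{LMSS} M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.
\bibitem{CRC} R. Cohen, N. Raviv and Y. Cassuto, ``LDPC codes over the $q$-ary multi-bit channel,'' arXiv:1706.09146.
\bibitem{KRU} S. Kudekar, T. Richardson and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
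\bibitem{KU} S. Kudekar and R. Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978.
\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{SU} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.
\bibitem{AKT} A. Ashikhmin, G. Kramer and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, ``Why we can not surpass capacity: The matching condition,'' arXiv:cs/0510045.
\bibitem{mct} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{Massey} J. L. Massey and P. C. Massey, ``Conservation of mutual and directed information,'' in \emph{Proc. IEEE ISIT}, 2005.
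\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``Probabilistic methods in group theory,'' \emph{J. Analyse Math.}, vol.~14, pp.~127--138, 1965.
\bibitem{EH} P. Erd\H{o}s and R. R. Hall, ``Some new results in probabilistic group theory,'' \emph{Comment. Math. Helv.}, vol.~53, pp.~448--457, 1978.
\bibitem{MT} J. Ma and Q. Tang, ``An Erd\H{o}s problem on random subset sums in finite abelian groups,'' arXiv:2602.05768.
\bibitem{FGD} P. Flajolet, X. Gourdon and P. Dumas, ``Mellin transforms and asymptotics: Harmonic sums,'' \emph{Theoret. Comput. Sci.}, vol.~144, pp.~3--58, 1995.
\bibitem{Tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol.~12, pp.~121--127, 2005.
\end{thebibliography}
\end{document}
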